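# Sharp worst-case complexity of the doubly stabilized bundle method

Claude

*Autonomous unpublished manuscript*

**Abstract** The doubly stabilized bundle method of de Oliveira and Solodov converges for exact and inexact oracles. Its authors asked whether it also has the $O(\varepsilon^{-2})$ complexity of level methods. We answer this question. Consider a convex problem with bounded subgradients, a compact feasible set and a known lower bound. Suppose that the proximal parameter is capped after null steps and that the cut at the stability center is kept; the method permits both choices. The worst-case number of oracle calls for accuracy $\varepsilon$, over all dimensions, is then of order $\varepsilon^{-2}+\mu_{\max}^{-1}\varepsilon^{-3}$, where $\mu_{\max}$ is the method's multiplier threshold. With bounded oracle errors of unknown size, coming within $\varepsilon$ of the error level takes order $\varepsilon^{-2}+\mu_{\max}^{-2}\varepsilon^{-4}$. The level complexity is therefore attained exactly when $\mu_{\max}$ is at least of order $1/\varepsilon$. The upper bounds extend, with additional terms, to unbounded sets if the centers stay bounded. Without the cap, the original update of the proximal parameter can need $2^n$ iterations on problems that level methods solve in $O(n^2)$. All our lower bounds hold when every cut is kept.

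**Keywords** Nonsmooth optimization · Proximal bundle method · Level bundle method · Inexact oracle · Complexity

**Mathematics Subject Classification** 90C25 · 90C60 · 65K05

## 1 Introduction

We consider the problem

$$f^{\inf}:=\inf_{x\in X}f(x),\tag{1}$$

with $f:\mathbb R^n\to\mathbb R$ convex and $X$ nonempty, closed and convex. Given a cutting-plane model $\check f_k$, a stability center $\hat x_k$, a proximal parameter $\tau_k$ and a level $\ell_k$, the doubly stabilized method of de Oliveira and Solodov [3] computes

$$x_{k+1}:=\arg\min\Big\{\check f_k(x)+\frac1{2\tau_k}|x-\hat x_k|^2:\ \check f_k(x)\le\ell_k,\ x\in X\Big\}.\tag{2}$$

A multiplier $\mu_k\ge1$ of this subproblem drives both parameters. A descent step multiplies $\tau_k$ by $\mu_k$, and a null step may raise the level when $\mu_k$ exceeds a threshold $\mu_{\max}$.

Theorems 1 and 2 of [3] establish asymptotic convergence for exact and inexact oracles, without a rate. After Theorem 1, the authors ask whether the complexity of level methods carries over. They conjecture that it does not, since they see no way to count the proximal iterations between level iterations.

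Much more is known for a single stabilization. If subgradients are bounded by $L$ and $X$ has diameter $D$, level methods need $O(L^2D^2/\varepsilon^2)$ oracle calls [9,12], which is optimal in high dimension [16]; see [2] for oracles of controllable accuracy. For the classical proximal method, Kiwiel [10] proved an $O(\varepsilon^{-3})$ bound, with later refinements in [4,5,14]. Optimal rates are available for tuned stepsizes [4], for a modified descent test [13], and for recent adaptive schemes [8,15]. Ouorou [17] studies a momentum method built on (2). These analyses do not cover the coupled parameter updates of [3], for which we know of no earlier complexity bound.

Our results concern the method of [3] itself.

- *Upper bounds* (Theorem 1). Assume that subgradients and centers are bounded, a lower bound is known, the cut at the center is kept, and $\tau_k$ is capped after null steps. Both convergence theorems of [3] then hold with explicit dimension-free rates. For compact $X$ these are $O(\varepsilon^{-2}+\mu_{\max}^{-1}\varepsilon^{-3})$ with exact data and $O(\varepsilon^{-2}+\mu_{\max}^{-2}\varepsilon^{-4})$ with inexact data.
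- *Sharpness* (Theorem 2). Both orders are attained in high dimension, uniformly in $\mu_{\max}$. This is so even if all cuts are kept and $f^{\inf}$ is known, and for every admissible update of $\tau_k$.
- *The cap cannot be dropped* (Theorem 3). With the update of $\tau_k$ used in the experiments of [3], the method can take exponentially many iterations on a polyhedral function over a box.

Thus the conjecture is true for every fixed finite $\mu_{\max}$, while the capped method has the optimal order once $\mu_{\max}$ is of order $1/\varepsilon$. The main tool is a single potential that counts proximal and level null steps together.

Section 2 recalls the method, Section 3 proves the upper bounds, Section 4 proves the lower bounds, and Section 5 concludes. We write $|\cdot|$ for the Euclidean norm, $P_X$ for the projection onto $X$, $\mathbf e_i$ for the coordinate vectors, and $a_+=\max\{a,0\}$.

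## 2 The doubly stabilized bundle method

At $x\in X$ the oracle returns $f_x$ and $g_x$ such that

$$|f_x-f(x)|\le\eta,\qquad f_x+\langle g_x,\cdot-x\rangle\le f(\cdot)+\eta^g.$$

The bounds $\eta,\eta^g\ge0$ are unknown. The oracle is *exact* if both vanish. The cut at $x_k$ is $\bar f_k:=f_{x_k}+\langle g_{x_k},\cdot-x_k\rangle$, and the level is $\ell_k:=f_{\hat x_k}-v_k^\ell$ with $v_k^\ell>0$.

As in [3, Prop. 1], we assume that feasible subproblems (2) have multipliers. This holds if $X$ is polyhedral or Slater's condition is satisfied. The optimality conditions then provide $\mu_k\ge1$ and $s_k\in\partial\check f_k(x_{k+1})$ such that, with $t_k:=\tau_k\mu_k$,

$$x_{k+1}=P_X(\hat x_k-t_ks_k),\qquad(\mu_k-1)\big(\check f_k(x_{k+1})-\ell_k\big)=0.\tag{3}$$

Iteration $k$ is *proximal* if $\mu_k=1$, and is a *level* iteration otherwise. Define

$$\hat g_k:=\frac{\hat x_k-x_{k+1}}{t_k},\qquad\bar f_k^a:=\check f_k(x_{k+1})+\langle\hat g_k,\cdot-x_{k+1}\rangle,$$

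$$\hat e_k:=f_{\hat x_k}-\bar f_k^a(\hat x_k),\qquad v_k^\tau:=f_{\hat x_k}-\check f_k(x_{k+1}),\qquad d_k:=|x_{k+1}-\hat x_k|.$$

Each model is a maximum of some of the available cuts $\bar f_j$ and aggregate linearizations $\bar f_j^a$. The following facts are standard; compare [3, Props. 1 and 2].

**Proposition 1** *On $X$ we have $\bar f_k^a\le\check f_k\le f+\eta^g$. Moreover,*

$$v_k^\tau=\hat e_k+t_k|\hat g_k|^2\ge v_k^\ell,\quad\text{with equality if }\mu_k>1,\tag{4}$$

*and for every $y$,*

$$|y-\hat x_k|^2+2t_k\big(\bar f_k^a(y)-\check f_k(x_{k+1})\big)=d_k^2+|y-x_{k+1}|^2.\tag{5}$$

*Proof* By (3), $\hat g_k-s_k$ is normal to $X$ at $x_{k+1}$, so $\bar f_k^a\le\check f_k$ on $X$. Induction then gives $\check f_k\le f+\eta^g$ on $X$. Relation (4) follows from the definitions, feasibility and (3). For (5), expand the square. □

**Algorithm 1** ([3, Algorithm 1], with the level update [3, (29)])

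**Step 0** Choose $m_f,m_\ell,m_e\in(0,1)$, $\mu_{\max}\in[1,\infty]$, $\tau_1\ge\tau_{\min}>0$ and $\hat x_1=x_1\in X$. Let $\check f_1=\bar f_1$ and $f_1^{\rm low}\le f^{\inf}+\eta^g$. If $f_1^{\rm low}$ is finite, set $v_1^\ell=(1-m_\ell)(f_{x_1}-f_1^{\rm low})$; otherwise choose $v_1^\ell>0$. Repeat Steps 1–3 for $k=1,2,\dots$

**Step 1** (level) While (2) is infeasible, set $f_k^{\rm low}\leftarrow\ell_k$ and $v_k^\ell\leftarrow(1-m_\ell)v_k^\ell$, and recompute $\ell_k$.

**Step 2** (trial point) Solve (2) and call the oracle at $x_{k+1}$. Choose $f_{k+1}^{\rm low}\in[f_k^{\rm low},f^{\inf}+\eta^g]$, for instance $f_{k+1}^{\rm low}=f_k^{\rm low}$.

**Step 3** (update) If $f_{x_{k+1}}\le f_{\hat x_k}-m_fv_k^\tau$, make a descent step; otherwise make a null step.

- *Descent step.* Set $\hat x_{k+1}=x_{k+1}$, $\tau_{k+1}=t_k$ and $v_{k+1}^\ell=\min\{v_k^\ell,(1-m_\ell)(f_{\hat x_{k+1}}-f_{k+1}^{\rm low})\}$. Choose any model.
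- *Null step.* Set $\hat x_{k+1}=\hat x_k$. Choose $\tau_{k+1}\in[\tau_{\min},\tau_k]$ and a model with $\check f_{k+1}\ge\max\{\bar f_{k+1},\bar f_k^a\}$ on $X$. Set $v_{k+1}^\ell=m_\ell v_k^\ell$ if
$$\mu_k>\mu_{\max}\quad\text{and}\quad\hat e_k\ge-m_et_k|\hat g_k|^2,\tag{6}$$
and $v_{k+1}^\ell=v_k^\ell$ otherwise.

We add three comments.

(a) For exact oracles $\hat e_k\ge0$, so the second condition in (6) is automatic. The basic method of [3] has $\mu_{\max}=1$. The value $\infty$ is a limiting case that we also allow.

(b) From now on, $v_k^\ell$ and $\ell_k$ denote the values at the end of Step 1. The sequence $\{v_k^\ell\}$ is nonincreasing.

(c) We measure progress and complexity by

$$\delta_k:=f_{\hat x_k}-f^{\inf}-\eta^g,\qquad N(\varepsilon):=\#\{k:\delta_k>\varepsilon\}.$$

The sequence $\{\delta_k\}$ is nonincreasing, and $\delta_k\le\varepsilon$ implies $f(\hat x_k)\le f^{\inf}+\eta+\eta^g+\varepsilon$. We have omitted the stopping tests of [3]. They can only shorten a run, and with zero tolerances they are not met while $\delta_k>0$.

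## 3 Complexity analysis

We use the following assumptions.

- **(A1)** $|g_x|\le L$ on $X$, and (1) has a solution $x^*$ with $|\hat x_k-x^*|\le D$ for all $k$.
- **(A2)** $v_1^\ell\ge(1-m_\ell)\delta_1$.
- **(A3)** Every model contains the cut at the current center.
- **(A4)** After every null step, $\tau_{k+1}\le\tau_{\max}$, for a fixed $\tau_{\max}\ge\tau_{\min}$.

Since $f(\hat x_k)\le f(x_1)+2\eta$, a suitable $D$ exists whenever the solution set is nonempty and bounded. Assumption (A2) is automatic when $f_1^{\rm low}$ is finite. Assumptions (A3) and (A4) only select among choices that Algorithm 1 leaves open. Three affine pieces per model suffice, and the additional bundle rules [3, (21), (27)] are not needed.

Fix $\varepsilon\in(0,LD]$ and consider only iterations with $\delta_k>\varepsilon$. Put

$$\rho:=\max\Big\{1,\frac{D^2}{\tau_{\min}\mu_{\max}\varepsilon}\Big\},\qquad\kappa:=\frac{\tau_{\max}}{\tau_{\min}},\qquad\bar\tau:=\begin{cases}\tau_{\max}&\text{if }\operatorname{diam}X\le D,\\ \tau_{\max}\mu_{\max}&\text{otherwise.}\end{cases}$$

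In the second case we assume $\mu_{\max}<\infty$.

By (3), $|\hat g_k|\le|s_k|$, so by induction all slopes in the models have norm at most $L$. Using (A3), and then $\bar f_k^a(x^*)\le f^{\inf}+\eta^g$, we obtain

$$|\hat g_k|\le L,\qquad v_k^\tau\le Ld_k\le t_kL^2,\qquad\delta_k\le\hat e_k+D|\hat g_k|.\tag{7}$$

The first cut similarly gives $\delta_1\le LD$. We start by bounding the targeted decrease from below.

**Lemma 1** *Under (A1) and (A2), $v_k^\ell\ge c_0\delta_k/\rho$, where $c_0:=\min\{1-m_\ell,\ m_\ell(1-m_e)/4\}$.*

*Proof* The claim holds for $k=1$. Since $\delta_k$ is nonincreasing, it suffices to examine the updates that reduce $v^\ell$.

If (2) is infeasible, then $\ell_k<\check f_k(x^*)\le f^{\inf}+\eta^g$, so the new value exceeds $(1-m_\ell)\delta_k$. A reduction at a descent step leaves at least $(1-m_\ell)\delta_{k+1}$.

If (6) holds, then $t_k\ge\tau_{\min}\mu_{\max}$, and (4) gives $v_k^\ell\ge\hat e_k$ and $v_k^\ell\ge(1-m_e)t_k|\hat g_k|^2$. Hence

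$$\delta_k\le v_k^\ell+D\sqrt{\frac{v_k^\ell}{(1-m_e)\tau_{\min}\mu_{\max}}}.$$

One of the two terms is at least $\delta_k/2$. As $\delta_k>\varepsilon$, either case yields $v_k^\ell\ge(1-m_e)\delta_k/(4\rho)$. The update multiplies this value by $m_\ell$. □

To count null steps, we introduce

$$\Psi_k:=d_k^2-2\tau_k(v_k^\tau-v_k^\ell)\le d_k^2.$$

By (4), $\tau_k$ can be replaced here by $t_k$. At a level iteration, $\Psi_k$ is the squared distance used in [1,9] and [3, Lemma 7]. At a proximal iteration, it is a shifted and rescaled subproblem value, the quantity used in [4,10]. This normalization makes it increase regardless of the type of iteration and of decreases in $\tau_k$.

**Lemma 2** *If $k$ is a null step and $\ell_{k+1}=\ell_k$, then*

$$\Psi_{k+1}\ge\Psi_k+\beta\,(v_k^\tau)^2/L^2,\qquad\beta:=(1-m_f)^2/4.$$

*Proof* Let $y=x_{k+2}$, $h=|y-x_{k+1}|$, $r=(1-m_f)v_k^\tau$ and $\xi=r/(4L^2)$. By (7), $\xi\le t_k$. The failure of the descent test gives

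$$\bar f_{k+1}(y)-\bar f_k^a(y)\ge r-2Lh.$$

We have $\check f_{k+1}(y)\le\ell_k$ and $\tau_{k+1}\le t_k$. Using these facts, the null-step model condition and (5),

$$\begin{aligned}\Psi_{k+1}&\ge|y-\hat x_k|^2+2t_k\big(\check f_{k+1}(y)-\ell_k\big)\\&\ge|y-\hat x_k|^2+2t_k\big(\bar f_k^a(y)-\ell_k\big)+2\xi\big(\bar f_{k+1}(y)-\bar f_k^a(y)\big)\\&\ge\Psi_k+h^2+2\xi(r-2Lh)\\&\ge\Psi_k+2\xi r-4\xi^2L^2=\Psi_k+\frac{r^2}{4L^2}.\qquad\square\end{aligned}$$

A *block* is a maximal string of consecutive iterations with the same center and the same value $v$ of $v_k^\ell$. Its *inner* iterations are all but the first and the last. An inner iteration is a null step, does not satisfy (6), and has $\tau_k\le\tau_{\max}$.

**Lemma 3** *If $P\ge0$ and $\Psi_k\le P$ at the inner iterations of a block, then the length of the block is at most*

$$5+\frac{L^2}{\beta}\Big(\frac{4\tau_{\max}}v+\frac P{v^2}\Big).$$

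*Proof* Put $q_k=-\Psi_k/(2\tau_{\max})$ and $\alpha=\beta/(2\tau_{\max}L^2)$. At inner iterations $v_k^\tau\ge\max\{q_k,v\}$, so Lemma 2 gives

$$q_{k+1}\le q_k-\alpha\max\{q_k,v\}^2.$$

As long as $q_{k+1}>0$, this implies $1/q_{k+1}\ge1/q_k+\alpha$. Hence at most $1+1/(\alpha v)$ inner iterations have $q_k>v$. Each decrease is at least $\alpha v^2$, so at most $1+1/(\alpha v)$ have $0<q_k\le v$. By Lemma 2, at most $1+L^2P/(\beta v^2)$ have $0\le\Psi_k\le P$. Adding the first and last iterations completes the count. □

**Lemma 4** *At an inner iteration, $\Psi_k\le2\bar\tau v+D^2/m_e^2$. If the oracle is exact, then also $\Psi_k\le2\tau_{\max}\mu_{\max}v$.*

*Proof* By (4),

$$\Psi_k=2t_kv-2t_k\hat e_k-d_k^2.\tag{8}$$

For an exact oracle $\hat e_k\ge0$, so the failure of (6) means $\mu_k\le\mu_{\max}$. This proves the second claim.

The first claim is clear if $\operatorname{diam}X\le D$. Otherwise, note that (7) and $\delta_k>0$ give $-t_k\hat e_k\le Dd_k$. If $\mu_k\le\mu_{\max}$, then (8) yields

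$$\Psi_k\le2\bar\tau v+2Dd_k-d_k^2\le2\bar\tau v+D^2.$$

If $\mu_k>\mu_{\max}$, the second condition in (6) fails. Then $m_ed_k^2<-t_k\hat e_k\le Dd_k$, and $\Psi_k\le d_k^2\le D^2/m_e^2$. □

In particular, every block is finite. Summing over the blocks gives the quantitative form of [3, Theorems 1 and 2].

**Theorem 1** *Under (A1)–(A4), for $0<\varepsilon\le LD$,*

$$N(\varepsilon)\le C\Big(\kappa\rho^{\,q}\,\frac{L^2D^2}{\varepsilon^2}+\frac{\bar\tau L^2}{\varepsilon}+\log\Big(2+\frac{v_1^\ell}{\varepsilon}\Big)\Big),\tag{9}$$

*with $q=1$ for exact oracles and $q=2$ in general. The constant $C$ depends only on $m_f,m_\ell,m_e$.*

*Proof* The constants in $O(\cdot)$ below depend only on $m_f,m_\ell,m_e$. Let $\underline v=c_0\varepsilon/\rho$.

Consider first the blocks that end with a null step. After each of them, $v$ is multiplied by at most $\max\{m_\ell,1-m_\ell\}$, and $v\ge\underline v$ by Lemma 1. There are therefore $O(\log(2+v_1^\ell/\underline v))$ such blocks. Over them, $\sum v^{-1}=O(\underline v^{-1})$ and $\sum v^{-2}=O(\underline v^{-2})$.

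Say that a block has *type $j$* if it ends with a descent step $k$ for which $2^j\varepsilon<\delta_k\le2^{j+1}\varepsilon$. Here $0\le j\le\log_2(LD/\varepsilon)$. Such a block has $v\ge2^j\underline v$, and lowers $\delta_k$ by at least $m_f2^j\underline v$. So there are $O(\rho)$ blocks of each type. Altogether,

$$\#\text{blocks}=O\Big(\rho\frac{LD}\varepsilon+\log\Big(2+\frac{v_1^\ell}\varepsilon\Big)\Big),\qquad\sum_{\text{blocks}}\frac1v=O\Big(\frac{\rho^2}\varepsilon\Big).\tag{10}$$

Call a descent step *regular* if $v_k^\tau\le\delta_k$. In that case $\bar f_k^a(x^*)\le\check f_k(x_{k+1})$, and (5) gives

$$d_k^2\le|\hat x_k-x^*|^2-|\hat x_{k+1}-x^*|^2.\tag{11}$$

Set $Q=d_k^2$ for a block ending with a regular descent step $k$, and $Q=D^2/m_e^2$ for every other block. Lemma 3 applies with $P=2\bar\tau v+Q$, by Lemma 2 in the first case and by Lemma 4 in the second.

An irregular descent step of type $j$ lowers $\delta_k$ by more than $m_f2^j\varepsilon$, so there are at most $1+1/m_f$ of them. They split the regular descent steps of type $j$ into at most $2+1/m_f$ strings. On each string, (11) telescopes to at most $D^2$. Thus $\sum Q=O(D^2)$ over the blocks of type $j$, and

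$$\sum_{\text{blocks}}\frac Q{v^2}=O\Big(\frac{D^2}{\underline v^2}\Big(1+\sum_{j\ge0}4^{-j}\Big)\Big)=O\Big(\frac{\rho^2D^2}{\varepsilon^2}\Big).$$

Lemma 3 now gives

$$N(\varepsilon)=O\Big(\#\text{blocks}+\frac{\bar\tau\rho^2L^2}\varepsilon+\frac{\rho^2L^2D^2}{\varepsilon^2}\Big).$$

If $\rho=1$, this proves (9) for both kinds of oracle. If $\rho>1$, then

$$\bar\tau\rho\le\tau_{\max}\mu_{\max}\rho=\kappa D^2/\varepsilon,$$

and (9) follows with $q=2$.

Finally, let $\rho>1$ and let the oracle be exact. By Lemma 4 we may use $P=2\tau_{\max}\mu_{\max}v$ in every block. Then (10) gives

$$N(\varepsilon)=O\Big(\#\text{blocks}+\frac{\tau_{\max}\mu_{\max}\rho^2L^2}\varepsilon\Big)=O\Big(\#\text{blocks}+\kappa\rho\frac{L^2D^2}{\varepsilon^2}\Big).\qquad\square$$

If $\operatorname{diam}X\le D$, then $v_1^\ell\le LD$ by (7), and the logarithm in (9) is absorbed by the first term. With $L$, $D$ and the other parameters fixed, we get, uniformly in $\mu_{\max}$, the dimension and the oracle errors,

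$$N(\varepsilon)=\begin{cases}O(\varepsilon^{-2}+\mu_{\max}^{-1}\varepsilon^{-3})&\text{for exact oracles,}\\O(\varepsilon^{-2}+\mu_{\max}^{-2}\varepsilon^{-4})&\text{for inexact oracles.}\end{cases}\tag{12}$$

On compact sets, $\mu_{\max}=\infty$ therefore gives $O(\varepsilon^{-2})$ for all $\varepsilon$ at once. On unbounded sets, (9) gives $O(\varepsilon^{-2})$ for the choice $\mu_{\max}=\max\{1,1/\varepsilon\}$. Neither choice requires $L$, $D$, $\eta$ or $\eta^g$.

## 4 Lower bounds

Throughout this section all cuts are kept. Hence (A3) holds, and so do the bundle rules [3, (21), (27)] on $X$.

### 4.1 The role of the level parameter

We add a slowly decreasing direction to the classical max-function of [16]. For small $\varepsilon$, let $M$ be the largest integer such that

$$\lambda:=\sqrt{\frac{m_f}{(1-m_f)M}}\ge4\varepsilon.$$

Then $\lambda\le8\varepsilon$, $M$ is of order $\varepsilon^{-2}$, and $\lambda^2=m_f(\lambda^2+1/M)$. The number $R:=1+\tau_1+2\lambda\sqrt M$ does not depend on $\varepsilon$. For $x=(s,u)\in\mathbb R\times\mathbb R^n$, with $n$ larger than the number of iterations examined, define

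$$f(s,u)=\lambda s+\max\{0,u_1,\dots,u_n\},\qquad X=[-1,1]\times\{|u|\le R\}.$$

Start from $x_1=0$ with $f_1^{\rm low}=f^{\inf}=-\lambda$.

Each $x_k$ will have $s\le0$, $u\le0$ and $u_i=0$ for $i\ge k$. The oracle returns the subgradient $(\lambda,\mathbf e_k)$ there. We consider exact values, and also the following inexact values, with $\eta=\lambda/2$ and $\eta^g=0$:

$$f_{x_k}=f(x_k)-\eta\quad(k\le M),\qquad f_{x_k}=\min\{f(x_k),-\eta\}\quad(k>M).\tag{13}$$

In both cases $v_k^\ell<\lambda$ and the levels exceed $f^{\inf}$, so Step 1 is never active. We compute the iterates ignoring $X$, and check that they lie in its interior.

The two runs begin in the same way. For $k\le M$, the center is $0$ and the model is $f_{x_1}+\lambda s+\max_{i\le k}u_i$. Hence

$$x_{k+1}=-t_k\Big(\lambda,\frac1k\sum_{i\le k}\mathbf e_i\Big),\qquad\hat e_k=0,$$

$$v_k^\tau=t_k(\lambda^2+1/k)=\max\{v_k^\ell,\tau_k(\lambda^2+1/k)\}.$$

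For $k<M$ the observed decrease is $t_k\lambda^2<m_fv_k^\tau$, so the step is indeed null. Either $t_k\le\tau_1$ or $t_k(\lambda^2+1/k)<\lambda$, so $x_{k+1}$ is interior once $\tau_1\lambda<1$. In particular, $N(\varepsilon)\ge M$.

Put

$$\bar v:=2\tau_1\mu_{\max}\lambda^2/m_f.$$

If $M/2\le k<M$ and $v_k^\ell>\bar v$, then $\mu_k>\mu_{\max}$, so (6) holds. Therefore $v_M^\ell\le\max\{\bar v,\lambda m_\ell^{\lfloor M/2\rfloor}\}$. For all sufficiently small $\varepsilon$, independently of $\mu_{\max}$, we conclude that

$$v_M^\ell\le v_M^\tau\le\bar v.\tag{14}$$

**Lemma 5** *With exact values and $\bar v\le\lambda/2$, we have $N(\varepsilon)\ge M\lambda/(2\bar v)$.*

*Proof* Write the center as $(\hat s,-p)$ with $p\ge0$. The model is $\lambda s+\max_{i\le k}u_i$. The trial point has $s=\hat s-t_k\lambda$ and $u_i=-\max\{p_i,y_k\}$ for $i\le k$, where $y_k>0$ solves

$$\sum_{i\le k}(y_k-p_i)_+=t_k.\tag{15}$$

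The predicted decrease is $v_k^\tau=t_k\lambda^2+y_k$, and the actual decrease is $t_k\lambda^2$. A descent step thus occurs exactly when $t_k\ge My_k$, or equivalently when $y_k\le(1-m_f)v_k^\tau$.

We claim that the descent steps are $k=M,2M,\dots$, that $t_k=My_k$ at each of them, and that $y_k$ is nonincreasing along them. The first descent step is $k=M$, where $t_M=My_M$.

Suppose the claim holds up to the descent step $k'$, and consider $k=k'+j$ with the center produced at $k'$. Among $p_1,\dots,p_k$, exactly $j$ vanish and the others are at least $y_{k'}$. By (15), a descent step occurs at the latest when $j=M$. If that step is proximal, then

$$y_k\le\tau_k/M\le t_{k'}/M=y_{k'}.$$

If it is a level step, then

$$y_k\le(1-m_f)v_k^\ell\le(1-m_f)v_{k'}^\tau=y_{k'}.$$

In both cases (15) reduces to $t_k=jy_k$, which forces $j=M$. This proves the claim. By (14), every descent step has $v_k^\tau\le\bar v$.

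Let $K=M\lceil\lambda/(2\bar v)\rceil\le M\lambda/\bar v$. Fewer than $\lambda/(2\bar v)$ descent steps precede any iteration $k\le K$. Hence $\hat s>-1/2$ and $\delta_k>\lambda/2>\varepsilon$.

It remains to check interiority for $M<k\le K$. At level iterations, $t_k\lambda^2+y_k\le\bar v$. At proximal iterations, $t_k\le t_{k'}=My_{k'}$, where $k'$ is the preceding descent step. At least $M$ entries of $p$ equal $y_{k'}$, so (15) gives $y_k\le2y_{k'}$. Thus always $t_k\lambda^2\le\bar v$ and $y_k\le2\bar v$. Consequently $s>-1$ and $|u|^2\le4\bar v^2K\le2M\lambda^2<R^2$. □

**Lemma 6** *With the values (13) and $\bar v\le\lambda/2$, we have $N(\varepsilon)\ge1/(16\bar v^2)$.*

*Proof* Put $a_k=t_k\lambda^2$. While the center is $0$, we have $f(x_{k+1})=-a_k$. Let $k^*\le\infty$ be the first $k\ge M$ with $a_k>\lambda/2$. For $M\le k<k^*$ the oracle returns $-\eta=f_{x_1}$, so the step is null.

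For $M\le k\le k^*$, the model is

$$-\eta+\lambda s+\max_{i\le k}(u_i+b_i),$$

where $b_i=0$ for $i\le M$ and $b_i=a_{i-1}$ for $i>M$. The trial point has $u_i=-(v_k^\tau+b_i-a_k)_+$ for $i\le k$, and

$$\sum_{i\le k}(v_k^\tau+b_i-a_k)_+=t_k=a_k/\lambda^2.\tag{16}$$

We have $v_k^\tau\le\bar v$. At level iterations this follows from (14). At proximal iterations, the first $M$ terms of (16) give $v_k^\tau\le\tau_1(\lambda^2+1/M)\le\bar v$.

For $M\le k<k^*$, each term of (16) is at most $\lambda$. Hence $|u|^2\le\lambda t_k\le1/2$ and $|s|\le1/2$, so the trial point is interior.

If $k^*=\infty$ we are done. Otherwise fix $\theta\in[\lambda/4,\lambda/2]$, and let $k\le k^*$ be the first index $k\ge M$ with $a_k>\theta$. Then $b_i\le\theta<a_k$ for all $i\le k$. Each term of (16) is at most $\bar v$, and vanishes unless $b_i\in(\theta-\bar v,\theta]$. This interval therefore contains $b_i$ for at least $1/(4\lambda\bar v)$ indices $i\le k^*$. There are at least $\lambda/(4\bar v)$ disjoint intervals of this form. Thus $N(\varepsilon)\ge k^*\ge1/(16\bar v^2)$. □

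The oracle in these examples needs no memory, because the trial points are distinct: $u_k$ is nonzero at $x_{k+1}$ and zero at earlier points. This is clear in the exact run and for $k\le M$. In (16) with $k>M$, a vanishing last term would give $a_k\ge a_{k-1}+v_k^\tau$. Comparing with (16) at $k-1$ would then give $t_k\le t_{k-1}$, a contradiction.

If $\bar v>\lambda/2$, the bounds of both lemmas are $O(M)$, and we already know that $N(\varepsilon)\ge M$. Substituting the values of $M$, $\lambda$ and $\bar v$ proves that (12) is sharp.

**Theorem 2** *There are $c,\varepsilon_0,D_0>0$, depending only on $m_f,m_\ell,\tau_1$, with the following property. For every $\varepsilon\in(0,\varepsilon_0]$ and $\mu_{\max}\in[1,\infty]$, there is a problem of sufficiently large dimension, with $L\le2$ and $\operatorname{diam}X\le D_0$, on which Algorithm 1 satisfies*

$$N(\varepsilon)\ge c\,(\varepsilon^{-2}+\mu_{\max}^{-1}\varepsilon^{-3})$$

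*for an exact oracle, and*

$$N(\varepsilon)\ge c\,(\varepsilon^{-2}+\mu_{\max}^{-2}\varepsilon^{-4})$$

*for an oracle with $\eta\le4\varepsilon$ and $\eta^g=0$. Here all cuts are kept, $f_1^{\rm low}=f^{\inf}$, and the choice of $\tau_{k+1}\in[\tau_{\min},\tau_k]$ at null steps is arbitrary.*

In the inexact example the center has true gap $\lambda>\eta+\varepsilon$ throughout the counted iterations. The exponent four is therefore also sharp for the goal $f(\hat x_k)\le f^{\inf}+\eta+\eta^g+\varepsilon$.

### 4.2 The role of the proximal parameter

The experiments in [3] use $\tau_{k+1}=\max\{\tau_{\min},\tau_kv_k^\ell/v_k^\tau\}$ at null steps. This rule, like the rule $\tau_{k+1}=\tau_k$, satisfies

$$\tau_{k+1}\ge\tau_kv_k^\ell/v_k^\tau\quad\text{at null steps}.\tag{17}$$

Under (17), one descent step with a very large multiplier can turn Algorithm 1 into the unstabilized cutting-plane method for a long time. That method can be exponentially slow, by an example of Nemirovski [6, Chap. XV]. We need an instance whose model minimizers are unique. We build it from the cover inequalities for the lexicographic order, known from superincreasing knapsacks [11].

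For $0\le b\le2^n-2$, write $b=\sum_i2^{i-1}u_i^b$ with $u^b\in\{0,1\}^n$. Let $S_b=\{i:u_i^b=0\}$, which is nonempty, and

$$U_b=\Big\{u\in[0,1]^n:\ \sum_{i\in S_{b'}}u_i\ge1\ \text{ for all }b'<b\Big\}.$$

**Lemma 7** *There is $w\in\mathbb R^n$ with positive entries such that, for every $b$, the point $u^b$ is the unique minimizer of $\langle w,\cdot\rangle$ on $U_b$.*

*Proof* If $b'<b$, then at the highest digit where they differ, $b$ has a one and $b'$ a zero. Hence $u^b\in U_b$.

Let $u\in U_b$ agree with $u^b$ in all coordinates above $i$. If $u_i^b=0$, then $u_i\ge u_i^b$. If $u_i^b=1$, take $b'$ with the same digits as $b$ above $i$, a zero at $i$, and ones below. Its constraint gives $u_i\ge1$.

Thus $u^b$ is the lexicographic minimum of $U_b$, reading from coordinate $n$ downwards. There are finitely many polytopes $U_b$, each with finitely many vertices. So $w_i=\Lambda^i$ works for large $\Lambda$. □

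**Theorem 3** *Fix the parameters $m_f,m_\ell,m_e,\mu_{\max},\tau_{\min},\tau_1$, and let $\varepsilon=(1-m_f)/9$. For every $n\ge1$ there are a polyhedral $f$ with $L\le3\sqrt{n+1}$, a box $X\subset\mathbb R^{n+2}$ of diameter $\sqrt{n+5}$, a starting point and a finite $f_1^{\rm low}$ with the following property. Algorithm 1 with an exact oracle, all cuts kept, and any rule satisfying (17) has $N(\varepsilon)\ge2^n$.*

*Proof* Let $\gamma=(1-m_f)/3$ and $X=[0,1]\times[0,2]\times[0,1]^n$. Define

$$\phi_b(z,u)=\Big(1+\frac{|S_b|}n\Big)\Big(1-z-\sum_{i\in S_b}u_i\Big),$$

$$f(a,z,u)=\langle w,u\rangle+\max\{a+\sigma z,\ \gamma z,\ \phi_0,\dots,\phi_{2^n-2}\}.$$

We first scale down the vector $w$ of Lemma 7, and then choose $\sigma>0$ small.

*Choice of $w$.* The function $\psi_b=\max\{a,\gamma z,\phi_0,\dots,\phi_{b-1}\}$ is nonnegative on $X$ and vanishes there exactly on $\{(0,0)\}\times U_b$. By Hoffman's error bound for linear inequalities [7], it is at least a positive multiple of the distance to that set. For small $w$, the unique minimizer of $\langle w,u\rangle+\psi_b$ on $X$ is therefore $y^b:=(0,0,u^b)$.

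By polyhedrality this minimum is sharp: there is $\nu>0$ such that, for all $b$ and all $x=(a,z,u)\in X$,

$$\langle w,u\rangle+\psi_b(x)\ge\langle w,u^b\rangle+\nu|x-y^b|.\tag{18}$$

We also require $\sum_iw_i\le\gamma/2$. Evaluating $f$ at $(0,0,1,\dots,1)$ then shows that $0\le f^{\inf}\le\gamma/2$. Neither $w$ nor $\nu$ depends on $\sigma$. The stated bounds on $L$ and the diameter hold for $\sigma<1$.

*The first step.* Take $x_1=(1-\sigma,2,0)$, so that $f(x_1)=1+\sigma$. Let $f_1^{\rm low}=f(x_1)-1/(1-m_\ell)$, which is negative for small $\sigma$. Then $v_1^\ell=1$, $\ell_1=\sigma$, and the first cut is $\langle w,u\rangle+a+\sigma z$.

At $P_X(x_1-t\,g_{x_1})$, this cut has the value

$$(1-\sigma-t)_++\sigma(2-t\sigma)_+.$$

It exceeds $\ell_1$ for $t<1/\sigma$ and equals $\ell_1$ only for $t=1/\sigma$. So for $\sigma<\min\{\gamma,1/\tau_1\}$, (3) gives $t_1=1/\sigma$ and $x_2=(0,1,0)$. Since $f(x_2)=\gamma$, this is a descent step, and $\tau_2=1/\sigma$. The new cut is $\langle w,u\rangle+\gamma z$.

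*The parameter stays large.* While the center is $x_2$, we have $\delta_k\ge\gamma/2>\varepsilon$ and $v_k^\tau\le\gamma$. Lemma 1 does not use (A4), and it bounds $v_k^\ell$ below independently of $\sigma$. By (17), $\tau_k\ge\zeta^{k-2}/\sigma$ for some $\zeta\in(0,1)$ independent of $\sigma$. Choose $\sigma$ so small that this bound exceeds $\operatorname{diam}(X)/\nu$ for all $k\le2^n$.

*The null steps.* Suppose that at iteration $k=b+2\le2^n$ the center is $x_2$ and

$$\check f_k=\langle w,u\rangle+\max\{a+\sigma z,\gamma z,\phi_0,\dots,\phi_{b-1}\}.$$

This holds for $b=0$. By (18), $\check f_k(x)\ge\check f_k(y^b)+\nu|x-y^b|$ on $X$. The quadratic term of (2) has Lipschitz constant less than $\nu$ on $X$, and every nonempty level set of the model contains $y^b$. Hence $x_{k+1}=y^b$.

At $y^b$, the piece $\phi_{b'}$ equals $1+|S_{b'}|/n$ if $S_{b'}\subset S_b$, and is nonpositive otherwise. So $\phi_b$ is the only active piece, and $f(y^b)>1$. The step is null and adds the cut $\langle w,u\rangle+\phi_b$. By induction, iterations $2,\dots,2^n$ are all null. □

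On these problems the level methods of [9,12] need $O(n^2)$ oracle calls. By Theorem 1, imposing the cap (A4) reduces the count for Algorithm 1 to $O(n^3)$, and to $O(n^2)$ if $\mu_{\max}=\infty$. The instance is very badly scaled, so Theorem 3 does not conflict with the good numerical results of [3].

## 5 Concluding remarks

Under (A1)–(A4), the asymptotic convergence theorems of [3] become explicit complexity bounds. On compact sets, their dependence on $\varepsilon$ and $\mu_{\max}$ is exact up to constants, for both exact and inexact oracles.

The alternation of proximal and level iterations does not obstruct the level complexity. The losses come from two parameter updates. A small $\mu_{\max}$ lets the targeted decrease fall to order $\varepsilon^2$, and an uncapped proximal parameter can stay very large after a single descent step. Both can be prevented through choices that the method already allows.

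We have not addressed convergence of the whole sequence of centers when infinitely many descent steps are level steps, and we report no numerical experiments.
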